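\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\sA}{\mathcal A}
\newcommand{\sK}{\mathcal K}
\newcommand{\sD}{\mathcal D}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Sharp Lower Bounds for Approximating Conditioned Renewal Processes by Conditionally I.I.D.\ Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Condition a renewal process to have $n$ arrivals in $[0,T]$, and assume that its inter-arrival distribution $F$ is continuous and has zero in its support. Let $D_n$ be the total variation distance from the arrival epochs to the nearest mixture of ordered i.i.d.\ samples, and let $\tau$ be the longest horizon on which the unconditioned process is a Cox process. We prove that $D_n=0$ for all $n$ if $\tau\ge T$, and that otherwise $\liminf D_n^{1/n}\ge 1-\tau/T$. The bound is attained: if $\tau<T$ and $F$ varies regularly at zero with index $\alpha\in(0,\infty)$, then $D_n^{1/n}\to(1-\tau/T)^\alpha$. For smooth positive densities, apart from boundary cases, the density and its first two derivatives at zero decide whether $D_n$ is of order $n^{-1}$, of order $n^{-3/2}$, or at most exponentially small. For every $r\geq1$ we also construct a density for which $D_n=0$ exactly when $n\le r$. The same bounds hold for the workload path of a single server queue with independent, positive service times.

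\medskip
\noindent\emph{Keywords:} renewal process; order statistics property; conditional independence; Cox process; total variation; transitory queues.

\noindent\emph{Mathematics Subject Classification:} Primary 60K05, 60G09; Secondary 60G55, 60K25.
\end{abstract}

\section{Introduction}
This paper asks how well a renewal process, conditioned on $n$ arrivals in $[0,T]$, can be imitated by $n$ customers who draw their arrival times independently from one distribution. For a Poisson process the imitation is exact, by the order statistics (\textsc{OS}) property. Honnappa, Jain and Ward \cite{HJW17} point out that no other renewal process has this property, and that de Finetti's theorem does not apply to the conditioned inter-arrival times. They therefore seek agreement on the diffusion scale, in the form of a Brownian bridge limit.

We determine how far such agreement can be strengthened. We measure the error in total variation, which covers every statistic of the arrivals. We also give the independent model every advantage: its sampling distribution may be random and may depend on $n$. Let $D_n$ be the smallest error achievable in this way. Throughout, the inter-arrival distribution $F$ is fixed, continuous, and has zero in its support.

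The answer depends on the \emph{Cox horizon} $\tau$, the supremum of those $t$ for which the unconditioned process is a Cox process on $[0,t]$. Our main result, Theorem~\ref{thm:main}, shows that $D_n=0$ for all $n$ when $\tau\ge T$, and that otherwise
\[
D_n\ \ge\ (1-\tau/T)^n\,e^{-o(n)} .
\]
No further regularity is assumed. Thus an approximation that is superexponentially accurate, even along a subsequence, forces the process to be Cox on $[0,T]$. If $\tau<T$ and $F$ varies regularly at zero with index $\alpha\in(0,\infty)$, we obtain the exact rate $D_n^{1/n}\to(1-\tau/T)^\alpha$, and the case $\alpha=1$ shows that the general bound cannot be improved. For $\alpha>1$ the approximation fails completely: $D_n\to1$.

Two further results describe what the exponential rate does not see. Theorem~\ref{thm:smooth} treats smooth positive densities $f$. If the hazard rate has positive slope at zero, then $D_n\asymp n^{-1}$. If that slope is negative, then $D_n\asymp n^{-3/2}$ when $(\log f)''(0)<0$, and $D_n$ is at most exponentially small when $(\log f)''(0)>0$. Theorem~\ref{thm:example} constructs, for each $r$, a renewal process whose conditioned epochs are a mixture of ordered i.i.d.\ samples for $n\le r$ and for no larger $n$.

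The main difficulty is that mixtures for different $n$ need not be related to one another. In Proposition~\ref{prop:rigid} we push all but a fixed number of the points to the origin with exponential weights, and extract a single directing measure in the limit. It follows that on any horizon longer than $\tau$, some fixed test function separates the renewal process from all mixtures. Proposition~\ref{prop:plant} applies that test at the end of $[0,T]$.

In Section~\ref{sec:workload} we carry the bounds over to the workload of a single server queue and compare them with the diffusion approximation. We also note there that the standard bridge limit stated in \cite{HJW17} requires a condition on $F$ near zero. No result of that paper is used in our proofs.

\paragraph{Existing Literature}
Feigin \cite{Fe79} characterized point processes with the \textsc{OS} property, and Liberman \cite{Li85} showed that among renewal processes it singles out the Poisson process. The $\Delta_{(i)}/G/1$ queue, whose arrival times are i.i.d., is studied in \cite{HJW15}. It is compared with conditioned renewal traffic on the fluid and diffusion scales in \cite{HJW14,HJW17}.

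Kingman \cite{Ki64} determined which renewal processes are Cox; see also \cite{Gr76,Ya88}. Proposition~\ref{prop:kingman} is a finite horizon version of his theorem, proved by the classical device of inverse thinning. That the points of a Cox process are conditionally i.i.d.\ given their number is elementary. The converse is false for general point processes, as an i.i.d.\ sample of fixed size shows. We are not aware of an earlier converse for renewal processes, or of earlier bounds on $D_n$. Gnedin and Pitman \cite{GP05} also derive subordinators from sampling and regeneration, but they assume consistency in $n$.

Deciding whether an exchangeable vector is conditionally i.i.d.\ is the infinite extendibility problem. It is surveyed in \cite{Ma20}, and duality with test functions is developed in \cite{KY19}. The finite de Finetti theorem \cite{DF80} approximates a small fraction of the coordinates, whereas $D_n$ concerns all of them. Lower tail probabilities of positive random walks are estimated in \cite{JP87}, and Lemma~\ref{lem:rv} is a routine estimate of that kind. The obstruction used in Theorem~\ref{thm:example} is one of Kingman's inequalities for $p$-functions \cite{Ki72}.

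\section{Notation}
Let $\xi_1,\xi_2,\dots$ be i.i.d.\ with a continuous distribution function $F$ such that $F(0)=0$ and $F(x)>0$ for $x>0$. These assumptions are in force everywhere. Put $\bar F=1-F$, $S_0=0$, $S_n=\xi_1+\dots+\xi_n$, and
\[
A(t)=\max\{n:S_n\le t\},\quad \sA_n=\{A(T)=n\},\quad F_n(t)=\bbP(S_n\le t),\quad L(\theta)=\bbE e^{-\theta\xi_1}.
\]
Under $\bbP_\theta$ the $\xi_i$ are i.i.d.\ with the tilted law $e^{-\theta x}F(dx)/L(\theta)$. For a measure $\mu$ we write $\mu(\phi)=\int\phi\,d\mu$ and $|\mu|=\mu(1)$. We set $\dtv(P,Q)=\sup_B|P(B)-Q(B)|$. The relation $a_n\asymp b_n$ means that $a_n/b_n$ lies between two positive constants for large $n$.

The Janossy measure $J_n^t$ on $[0,t]^n$ is defined by
\[
J_n^t(\phi)=\bbE\Big[\sum_{\pi}\phi(S_{\pi(1)},\dots,S_{\pi(n)});\,A(t)=n\Big],
\]
where $\pi$ runs over permutations. Thus $J_0^t=\bar F(t)$ and $\sum_n|J_n^t|/n!=1$. These measures depend only on the restriction of $F$ to $[0,t]$. The law $P_n=J_n^T/|J_n^T|$ is that of the arrival epochs given $\sA_n$, listed in random order.

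Let $\sK_n^t$ be the convex cone of measures $\int\nu^{\otimes n}M(d\nu)$, where $M$ is a finite measure on the compact space of probability measures on $[0,t]$. By compactness the cone is weakly closed. By normalization it contains every finite mixture of $n$th powers of finite measures. Define
\[
D_n=\min\{\dtv(P_n,Q):Q\in\sK_n^T,\ |Q|=1\}.
\]
The minimum is attained because $\dtv$ is weakly lower semicontinuous. We put $D_n=0$ if $\bbP(\sA_n)=0$, which happens for only finitely many $n$ by Lemma~\ref{lem:tail}. Then $D_n=0$ if and only if $J_n^T\in\sK_n^T$.

\section{The Conditioned Cox Model}
\begin{definition}[Cox Horizon]
The process $A$ is \emph{Cox on $[0,t]$} if its points in $[0,t]$ are distributed as a Poisson process with a random finite intensity measure $\Lambda$. Equivalently,
\begin{equation}\label{eq:cox}
J_n^t=\bbE\big[e^{-|\Lambda|}\Lambda^{\otimes n}\big]\qquad\text{for all }n\ge0 .
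\end{equation}
The \emph{Cox horizon} $\tau\in[0,\infty]$ is the supremum of such $t>0$, with $\sup\emptyset=0$.
\end{definition}

The property passes to shorter horizons, and \eqref{eq:cox} gives $J_n^t\in\sK_n^t$ for every $n$. By a \emph{Kingman law} we mean the law of $\sigma(E)$, where $\sigma$ is a strictly increasing subordinator and $E$ is an independent standard exponential variable. Such a law is continuous. Its Laplace transform is $1/(1+\psi)$, where $\psi$ is the Laplace exponent of $\sigma$.

\begin{proposition}\label{prop:kingman}
The process $A$ is Cox on $[0,t]$ if and only if $F$ agrees on $[0,t]$ with a Kingman law.
\end{proposition}

\begin{proof}
The image under $\sigma$ of an independent unit rate Poisson process is a renewal process with inter-arrival law that of $\sigma(E)$. Given $\sigma$, it is Poisson. This proves sufficiency.

For necessity, work in the convolution algebra of finite signed measures on $[0,t]$, in which mass beyond $t$ is discarded. Let $V=\sum_{k\ge1}F^{*k}$, so that $F=V/(1+V)$. We have $V^{*k}[0,t]\le e^{\theta t}\{L(\theta)/(1-L(\theta))\}^k$, and $L(\theta)\to0$ as $\theta\to\infty$. Hence $\sum_k a^kV^{*k}$ converges for every $a>0$. Computing $\bbE\binom{A(s)}{k}$ from the renewal property and from the Cox property gives $V^{*k}[0,s]=\bbE(\Lambda[0,s])^k/k!$ for $s\le t$. Therefore
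\[
H_a:=\frac{aV}{1+aV}\qquad\text{satisfies}\qquad H_a[0,s]=1-\bbE e^{-a\Lambda[0,s]} .
\]
So $H_a$ is a sub-probability measure on $[0,t]$. Place its missing mass at $2t$. Let $\psi_a$ be the exponent of the compound Poisson process with L\'evy measure $aH_a$, and let $G_a$ be the law with transform $1/(1+\psi_a)$. On $[0,t]$,
\[
G_a=\frac1{1+a-aH_a}=\frac{V+a^{-1}}{1+V+a^{-1}}\longrightarrow F
\]
in total variation as $a\to\infty$.

Since $1/(1+\psi_a(1))\ge e^{-t}G_a[0,t]$, the numbers $\psi_a(1)$ stay bounded. So do the masses of the measures $axH_a(dx)$ on $[0,2t]$. Along a subsequence these converge weakly to a measure $\eta$. Then $\psi_a(\theta)\to\psi(\theta)=\int x^{-1}(1-e^{-\theta x})\,\eta(dx)$, the exponent of a subordinator $\sigma$ with drift $\eta\{0\}$. The law $G$ of $\sigma(E)$ is the weak limit of $G_a$, so it agrees with $F$ on $[0,t)$. As $G\{0\}=0$, the exponent $\psi$ is unbounded and $\sigma$ is strictly increasing. By continuity $G=F$ on $[0,t]$.
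\end{proof}

For a smooth density, the Cox horizon can be read from a linear integral equation.

\begin{lemma}\label{lem:beta}
Let $F$ have a $C^2$ density $f$ on $[0,T]$ with $\lambda=f(0)>0$, and let $h=f/\bar F$. There is a unique $\beta\in C^1[0,T]$ such that
\begin{equation}\label{eq:beta}
\lambda\bar F=f+f*\beta\quad\text{on }[0,T].
\end{equation}
It satisfies $\beta(0)=-h'(0)/\lambda$ and $\beta'(0)=-(\log f)''(0)$. For $0<t\le T$, the process $A$ is Cox on $[0,t]$ if and only if $\beta$ is non-negative and non-increasing on $[0,t]$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:beta} holds at zero, so it is equivalent to its derivative $\lambda\beta+f'*\beta=-\lambda f-f'$. This Volterra equation has a unique solution, which is $C^1$. Evaluating the equation and its derivative at zero gives $\beta(0)$ and $\beta'(0)$.

Let $G$ be a Kingman law with drift $d$ and L\'evy tail $\bar\Pi$. Taking Laplace transforms shows that
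\begin{equation}\label{eq:G}
\bar G(x)\,dx=G*\big(d\,\delta_0+\bar\Pi(x)\,dx\big).
\end{equation}
Suppose $G=F$ on $[0,t]$, and put $g=\lambda\bar\Pi-\beta$. Comparison with \eqref{eq:beta} gives $(\lambda d-1)f+f*g=0$ on $[0,t]$. At zero this yields $\lambda d=1$. Differentiating gives $\lambda g+f'*g=0$, so $g=0$ almost everywhere. Thus $\beta$ is non-negative and non-increasing on $[0,t]$.

Conversely, for such a $\beta$ take $d=1/\lambda$ and $\bar\Pi=\lambda^{-1}\beta\one_{[0,t)}$. By \eqref{eq:G}, $G$ has a density $u$, and $u+u*(\lambda+\beta)=\lambda$ on $[0,t]$. The function $f$ solves the same Volterra equation, so $G=F$ on $[0,t]$. Now apply Proposition~\ref{prop:kingman}.
\end{proof}

\section{The Conditioned Renewal Model}
\subsection{The Exponential Lower Bound}
We first state the ingredients and deduce the main theorem. Their proofs follow it. Put $e_\theta(x)=e^{-\theta x}$ and
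\[
c_j(\theta)=j!\prod_{i=1}^jL(i\theta).
\]
For a Kingman law these are the familiar moments of an exponential functional of a killed subordinator \cite{BY05}, which suggests the following normalization.

\begin{lemma}\label{lem:push}
For $t>0$, $j,k\ge0$ and continuous $\phi$ on $[0,t]^k$,
\[
c_j(\theta)^{-1}J^t_{j+k}\big(e_\theta^{\otimes j}\otimes\phi\big)\longrightarrow J_k^t(\phi)\qquad\text{as }\theta\to\infty .
\]
\end{lemma}

\begin{proposition}[Rigidity]\label{prop:rigid}
Let $t>0$.

\noindent (i) If $J_n^t\in\sK_n^t$, then $J_k^t\in\sK_k^t$ for all $k\le n$.

\noindent (ii) If $J_n^t\in\sK_n^t$ for infinitely many $n$, then $A$ is Cox on $[0,t]$.

\noindent (iii) If $0<\tau<\infty$, then $A$ is Cox on $[0,\tau]$.
\end{proposition}

The next two lemmas describe the conditioning event.

\begin{lemma}\label{lem:tail}
As $n\to\infty$,

\noindent (i) for $t>0$, conditionally on $S_n\le t$, we have $S_n\to t$ and $\max_{i\le n}\xi_i\to0$ in probability;

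\noindent (ii) $\bbP(\sA_n)\sim F_n(T)$;

\noindent (iii) $\liminf n^{-1}\bbE[A(a)\mid\sA_n]\ge a/T$ for $0<a<T$.
\end{lemma}

\begin{lemma}\label{lem:rv}
Let $F$ vary regularly at zero with index $\alpha\in(0,\infty)$. As $\theta\to\infty$, the law of $\theta\xi_1$ under $\bbP_\theta$ converges to the gamma law with shape $\alpha$. For each $t>0$, both $F_n(t)$ and $F_{n-1}(t)$ are of the form $\{L(n)(et/\alpha)^\alpha\}^n e^{o(n)}$.
\end{lemma}

\begin{proposition}\label{prop:plant}
If $\tau<b<T$, there is $c>0$ such that $D_n\ge c\,F_n(T-b)/\bbP(\sA_n)$ for all large $n$.
\end{proposition}

\begin{theorem}\label{thm:main}
Let $F$ be continuous, with $F(0)=0$ and $F(x)>0$ for $x>0$.

\noindent (i) If $\tau\ge T$, then $D_n=0$ for all $n$. If $\tau<T$, there is a finite $r$ such that $D_n=0$ exactly when $n\le r$, and
\[
\liminf_{n\to\infty}D_n^{1/n}\ge1-\tau/T .
\]

\noindent (ii) If $\tau<T$ and $F$ varies regularly at zero with index $\alpha\in(0,\infty)$, then
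\[
\lim_{n\to\infty}D_n^{1/n}=(1-\tau/T)^\alpha .
\]

\noindent (iii) If $F$ varies regularly at zero with index $\alpha\in(1,\infty)$, then $D_n\to1$.
\end{theorem}

\begin{proof}
(i) The statements about the zeros of $D_n$ follow from \eqref{eq:cox} and Proposition~\ref{prop:rigid}. Let $\tau<b<T$ and $a=T-b$, and let $Q=\int\nu^{\otimes n}M(d\nu)$ attain $D_n$. By Lemma~\ref{lem:tail}(iii), the first marginal of $Q$ satisfies $\int\nu[0,a]\,M(d\nu)\ge a/T-o(1)-D_n$. Jensen's inequality gives
\[
\frac{F_n(a)}{\bbP(\sA_n)}\ge P_n([0,a]^n)\ge Q([0,a]^n)-D_n\ge\big(a/T-o(1)-D_n\big)_+^n-D_n .
\]
By Proposition~\ref{prop:plant}, $(1+c^{-1})D_n\ge(a/T-o(1)-D_n)_+^n$. So for small $\eta>0$ and large $n$, either $D_n\ge\eta$ or $(1+c^{-1})D_n\ge(a/T-2\eta)^n$. Take $n$th roots, and then let $\eta\downarrow0$ and $b\downarrow\tau$.

(ii) Lemmas~\ref{lem:tail}(ii) and~\ref{lem:rv} give $F_n(T-b)/\bbP(\sA_n)=(1-b/T)^{\alpha n}e^{o(n)}$. The lower bound follows from Proposition~\ref{prop:plant} on letting $b\downarrow\tau$.

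The upper bound is trivial if $\tau=0$. Otherwise, Propositions~\ref{prop:rigid}(iii) and~\ref{prop:kingman} provide a Kingman law $G$ equal to $F$ on $[0,\tau]$. Its conditioned law $P_n^G$ belongs to $\sK_n^T$. Let $B$ be the set of configurations whose $n+1$ spacings in $[0,T]$ are all at most $\tau$. The Janossy measures of $F$ and $G$ coincide on $B$. Hence $P_n$ and $P_n^G$ have the same conditional law given $B$, and
\[
D_n\le P_n(B^c)+P_n^G(B^c).
\]
Outside $B$, some $n-1$ of $\xi_1,\dots,\xi_n$ have sum at most $T-\tau$. Therefore
\[
P_n(B^c)\le nF_{n-1}(T-\tau)/\bbP(\sA_n)=(1-\tau/T)^{\alpha n}e^{o(n)} .
\]
The same estimate holds for $G$, which has the same index $\alpha$.

(iii) Fix an integer $K\ge2$ and divide $[0,T]$ into $Kn$ equal cells. Let $C$ be $n$ minus the number of occupied cells. Under any $\nu^{\otimes n}$, concavity bounds the expected number of occupied cells by $Kn\{1-(1-1/(Kn))^n\}$. So the mean of $C$ is at least $n/(3K)$ for large $n$. Moving one point changes $C$ by at most one, so its variance is at most $n$ by the Efron--Stein inequality. Hence $C\ge n/(4K)$ with probability $1-O(1/n)$, uniformly over all mixtures.

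For the renewal process, $C\le C':=\#\{i\le n:\xi_i\le T/(Kn)\}$. Take $\theta=\alpha n/T$. By Lemma~\ref{lem:rv}, $\bbP_\theta(\xi_1\le T/(Kn))$ tends to a limit that is $O(K^{-\alpha})$. Choose $K$ so large that this limit is below $1/(8K)$. Hoeffding's inequality then gives $c'>0$ such that, for large $n$,
\[
\bbP\big(C'\ge n/(4K),\,S_n\le T\big)\le L(\theta)^ne^{\theta T}e^{-c'n}=\bbP(\sA_n)\,e^{-c'n+o(n)} .
\]
The equality uses Lemmas~\ref{lem:tail}(ii) and~\ref{lem:rv}, and $L(\theta)\sim L(n)(T/\alpha)^\alpha$. Thus $P_n(C\ge n/(4K))\to0$.
\end{proof}

The bound in (i) is attained for every value of $\tau$ in $(0,T)$. Given $0<t_0<T$, let $F(x)=1-e^{-x}$ on $[0,t_0]$ and let $F$ be constant on $[t_0,T]$. Then $\alpha=1$ and $\tau\ge t_0$. If $A$ were Cox on $[0,t]$ with $t_0<t\le T$, the identity $\bar F(s)=\bbE e^{-\Lambda[0,s]}$ would force $\Lambda(t_0,t]=0$. But $\bbP(t_0<S_2\le t)>0$. So $\tau=t_0$, and (ii) gives equality.

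It remains to prove the lemmas and propositions.

\begin{proof}[Proof of Lemma~\ref{lem:push}]
We may assume that $j\ge1$ and that $\phi$ is symmetric. Then
\[
J^t_{j+k}\big(e_\theta^{\otimes j}\otimes\phi\big)=j!\,k!\sum_{|I|=j}\bbE\Big[e^{-\theta\sum_{i\in I}S_i}\,\phi\big((S_i)_{i\notin I}\big);\,A(t)=j+k\Big],
\]
where $I\subset\{1,\dots,j+k\}$. Write $\sum_{i\in I}S_i=\sum_lw_l\xi_l$ with $w_l=\#\{i\in I:i\ge l\}$. On $I$ the weights take the values $j,j-1,\dots,1$. If $I\ne\{1,\dots,j\}$, at least one further weight is positive. The expectation is then at most $\|\phi\|_\infty L(\theta)\prod_{i\le j}L(i\theta)=o(c_j(\theta))$ in absolute value.

For $I=\{1,\dots,j\}$ the expectation equals $\bbE g(Y_\theta)\prod_{i\le j}L(i\theta)$. Here $Y_\theta$ is a sum of independent variables tilted by $\theta,2\theta,\dots,j\theta$, and
\[
g(y)=\bbE\big[\phi(y+S_1,\dots,y+S_k);\,y+S_k\le t<y+S_{k+1}\big].
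\]
Since $\bbP_\theta(\xi_1>\epsilon)\le e^{-\theta\epsilon/2}/F(\epsilon/2)$, we have $Y_\theta\to0$ in probability. The function $g$ is bounded, and it is continuous at zero because no $S_i$ has an atom at $t$. Finally, $k!\,g(0)=J_k^t(\phi)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
(i) Let $J_n^t=\int\nu^{\otimes n}M_n(d\nu)$. By Lemma~\ref{lem:push}, as $\theta\to\infty$,
\begin{equation}\label{eq:approx}
m_{n,k,\theta}:=c_{n-k}(\theta)^{-1}\int\nu(e_\theta)^{n-k}\,\nu^{\otimes k}\,M_n(d\nu)\longrightarrow J_k^t\quad\text{weakly}.
\end{equation}
The left side lies in the closed cone $\sK_k^t$.

(ii) By (i), a measure $M_n$ exists for every $n$. We first show that this forces some regularity of $L$. Choose $n\ge2$ with $|J^t_{n-1}|>0$. In the Cauchy--Schwarz inequality
\[
\Big(\int\nu(e_\theta)\,M_n(d\nu)\Big)^2\le|M_n|\int\nu(e_\theta)^2\,M_n(d\nu),
\]
the left side is asymptotic to $L(\theta)^2|J_{n-1}^t|^2$ and the right side is $O(L(\theta)L(2\theta))$, by \eqref{eq:approx}. So $L(2\theta)\ge\kappa L(\theta)$ for some $\kappa\in(0,1)$ and all large $\theta$. Since $\log L$ is convex and decreasing,
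\begin{equation}\label{eq:doubling}
L(s)\le L((1-\eta)s)\le L(s/2)^{2\eta}L(s)^{1-2\eta}\le\kappa^{-2\eta}L(s)
\end{equation}
for $0\le\eta\le1/2$ and large $s$.

Now let $R_{n,\theta}$ be the image of $c_n(\theta)^{-1}\nu(e_\theta)^nM_n(d\nu)$ under the map
\[
\nu\longmapsto\mu=nL(n\theta)\,\nu/\nu(e_\theta).
\]
For $0\le k\le n$,
\[
\int\mu^{\otimes k}R_{n,\theta}(d\mu)=\rho_{n,k}(\theta)\,m_{n,k,\theta},\qquad
\rho_{n,k}(\theta)=\prod_{i=0}^{k-1}\frac{nL(n\theta)}{(n-i)L((n-i)\theta)} .
\]
By \eqref{eq:doubling}, $\kappa^{k^2/n}\le\rho_{n,k}(\theta)\le(1-k/n)^{-k}$ for $k\le n/2$ and large $\theta$. Choose $\theta_n\ge n$ so large that, for every $k\le n$, the measure $m_{n,k,\theta_n}$ is within $1/n$ of $J_k^t$ in a fixed metric for weak convergence on $[0,t]^k$. With $R_n=R_{n,\theta_n}$ we obtain
\[
\int\mu^{\otimes k}R_n(d\mu)\longrightarrow J_k^t\qquad\text{for every }k\ge0 .
\]
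In particular, each sequence $\int|\mu|^kR_n(d\mu)$ is bounded. The sets $\{|\mu|\le K\}$ are compact, so a subsequence of $R_n$ converges weakly to a finite measure $R$. By uniform integrability, $\int\mu^{\otimes k}R(d\mu)=J_k^t$ for all $k$. Hence
\[
\int e^{|\mu|}R(d\mu)=\sum_k|J_k^t|/k!=1 .
\]
A random measure $\Lambda$ with law $e^{|\mu|}R(d\mu)$ satisfies \eqref{eq:cox}.

(iii) For $s<\tau$ we have $J_n^s\in\sK_n^s\subset\sK_n^\tau$. Almost surely there is no arrival at $\tau$, so $J_n^s\to J_n^\tau$ as $s\uparrow\tau$. The cone is closed, and (ii) applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
(i) Let $0<s<t$. Choose $0<u<v\le t-s$ with $p=F(v)-F(u)>0$. On $\{S_n\le t\}$, at most $t/u$ of the first $n$ inter-arrival times lie in $(u,v]$. Hence
\[
npF_{n-1}(s)\le\sum_{i=1}^n\bbP\big(\xi_i\in(u,v],\,S_n\le t\big)\le(t/u)F_n(t).
\]
Apply this twice, through the midpoint of $[s,t]$, and use $F_n\le F_{n-1}$. The result is $F_{n-1}(s)=O(n^{-2})F_n(t)$. Both claims follow, since $F_n(s)\le F_{n-1}(s)$ and $\bbP(\max_{i\le n}\xi_i>t-s,\,S_n\le t)\le nF_{n-1}(s)$.

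(ii) This follows from (i) and $\bbP(\sA_n)=\bbE[\bar F(T-S_n);S_n\le T]$.

(iii) Condition on $S_n\le T$ and on the unordered values of $\xi_1,\dots,\xi_n$. Then $S_k$ is the sum of a sample drawn without replacement. Its mean is at most $kT/n$, and its variance is at most $\sum_i\xi_i^2\le T\max_i\xi_i$. By (i) and Chebyshev's inequality, $\bbP(S_{\lfloor nx\rfloor}\le a\mid S_n\le T)\to1$ for $0<x<a/T$. By (ii) the same holds given $\sA_n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rv}]
By Karamata's theorem \cite[Section 1.7]{BGT}, $L$ varies regularly at infinity with index $-\alpha$. Under $\bbP_\theta$, the Laplace transform of $\theta\xi_1$ is $L((1+s)\theta)/L(\theta)$, which tends to $(1+s)^{-\alpha}$ for every $s>-1$. This gives convergence to the gamma law, together with all moments.

Fix $\eta>0$ and take $\theta=(\alpha+\eta)n/t$. By Chebyshev's inequality, $\theta S_n/n\to\alpha$ in $\bbP_\theta$-probability. Since $F_n(t)=L(\theta)^n\bbE_\theta[e^{\theta S_n};S_n\le t]$,
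\[
(1-o(1))L(\theta)^ne^{(\alpha-\eta)n}\le F_n(t)\le L(\theta)^ne^{(\alpha+\eta)n}.
\]
Use $L(\theta)\sim L(n)\{t/(\alpha+\eta)\}^\alpha$ and let $\eta\downarrow0$. The claim for $F_{n-1}$ follows because $L(n-1)\sim L(n)$ and $\log L(n)=o(n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plant}]
By Proposition~\ref{prop:rigid}(ii), $J_m^b\notin\sK_m^b$ for some $m\geq1$. The Hahn--Banach theorem gives a continuous function $\phi$ on $[0,b]^m$, which we may take symmetric with $|\phi|\le1$, such that
\[
J_m^b(\phi)<0\qquad\text{and}\qquad\mu^{\otimes m}(\phi)\ge0\ \text{ for every finite measure $\mu$ on $[0,b]$.}
\]
Put $a=T-b$ and define $\Phi$ on $[0,T]^n$ as follows. If exactly $m$ coordinates $t_1,\dots,t_m$ lie in $(a,T]$, let $\Phi=\phi(t_1-a,\dots,t_m-a)$. Otherwise let $\Phi=0$. If $\mu$ denotes the restriction of $\nu$ to $(a,T]$, shifted by $-a$, then
\[
\nu^{\otimes n}(\Phi)=\binom nm\nu[0,a]^{n-m}\mu^{\otimes m}(\phi)\ge0 .
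\]
Consequently $2D_n\ge-P_n(\Phi)$.

Conditioning on $S_{n-m}$ gives
\[
\bbP(\sA_n)P_n(\Phi)=\bbE\big[g(a-S_{n-m});\,S_{n-m}\le a\big],
\]
where $g(y)=\bbE[\phi(S_1-y,\dots,S_m-y);\,S_1>y,\ S_m\le b+y<S_{m+1}]$. The function $g$ is bounded and tends to $-\gamma:=J_m^b(\phi)/m!<0$ as $y\downarrow0$. By Lemma~\ref{lem:tail}(i), the right side equals $-(\gamma+o(1))F_{n-m}(a)$. Since $F_{n-m}(a)\ge F_n(a)$, we may take $c=\gamma/4$.
\end{proof}

\subsection{Asymptotics for Smooth Densities}
When $\tau=0$ and $\alpha=1$, Theorem~\ref{thm:main} says only that $D_n$ is not exponentially small. For smooth densities we can usually find its exact order. Let $U_n$ be the uniform law on $[0,T]^n$.

\begin{theorem}\label{thm:smooth}
Suppose that $F(T)<1$ and that $F$ has a positive $C^3$ density $f$ on $[0,T]$. Let $h=f/\bar F$, $q=-h'(0)/h(0)$ and $v=(\log f)''(0)$. Then
\begin{equation}\label{eq:unif}
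\dtv(P_n,U_n)=\frac{|q|T}{en}+O(n^{-3/2}).
\end{equation}
Moreover,

\noindent (i) if $q<0$, then $D_n\asymp n^{-1}$;

\noindent (ii) if $q\ge0$ and $v<0$, then $D_n\asymp n^{-3/2}$;

\noindent (iii) if $q>0$ and $v>0$, then $\tau>0$ and $D_n^{1/n}\to(1-\tau/T)_+<1$.
\end{theorem}

The remaining cases are those with $q,v\ge0$ and $qv=0$. There Lemma~\ref{lem:beta} and Theorem~\ref{thm:main} still determine $\lim D_n^{1/n}$, but we do not claim an exact polynomial order.

\begin{proof}
Part (iii) follows from Lemma~\ref{lem:beta} and Theorem~\ref{thm:main}, since $\beta(0)=q$, $\beta'(0)=-v$ and $\alpha=1$. For the rest, rescale time so that $T=1$. In this proof $\bbE$ denotes expectation under $U_n$.

\emph{Expansion and upper bounds.} Let $x_1,\dots,x_{n+1}$ be the spacings, and put $Y=x_{n+1}$ and $\Sigma=\sum_{i\le n+1}x_i^2$. Let $a=-f'(0)/f(0)$, so that $q=a-f(0)$. The spacings sum to one, so $dP_n/dU_n$ is proportional to $e^{\Xi}$, where
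\[
\Xi=\sum_{i\le n}\Big(\log\frac{f(x_i)}{f(0)}+ax_i\Big)+\log\bar F(Y)+aY=qY+\frac v2\Sigma+O\Big(Y^2+\sum_ix_i^3\Big).
\]
Here $|\Xi|\le C(Y+\Sigma)\le2C$ for a constant $C$. Since $\bbE x_i^k=O(n^{-k})$, we have $\bbE\Xi^2=O(n^{-2})$. Expanding $e^\Xi/\bbE e^\Xi$ gives
\begin{equation}\label{eq:lr}
\frac{dP_n}{dU_n}=1+q(Y-\bbE Y)+\frac v2(\Sigma-\bbE\Sigma)+\zeta_n,\qquad\bbE|\zeta_n|=O(n^{-2}).
\end{equation}
The Dirichlet law of the spacings gives
\[
\operatorname{Var}\Sigma=\frac{4n}{(n+2)^2(n+3)(n+4)},\qquad\bbE|Y-\bbE Y|=\frac2{n+1}\Big(\frac n{n+1}\Big)^{n+1}.
\]
This proves \eqref{eq:unif}, and with it the upper bound in (i).

If $q\ge0$, the density $(1+qY)/(1+q\bbE Y)$ defines an element of $\sK_n^1$, because $Y=\int_0^1\one\{\text{all points lie in }[0,s]\}\,ds$. By \eqref{eq:lr} it is within $O(n^{-3/2})$ of $P_n$. This is the upper bound in (ii).

\emph{A test against all mixtures.} Divide $[0,1]$ into $n$ equal cells, and call a cell \emph{double} if it contains exactly two points. Give a double cell $j$ the sign $\epsilon_j=1$ if its points lie in the same half of the cell, and $\epsilon_j=-1$ otherwise. Under any $\nu^{\otimes n}$, given the cell counts, the signs are independent. Each equals $1$ with a probability of the form $\pi^2+(1-\pi)^2\ge1/2$, with equality under $U_n$.

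Let $\sD$ be a set of double cells determined by the counts, and let $\Phi=\operatorname{sgn}\sum_{j\in\sD}\epsilon_j$, with $\operatorname{sgn}0=0$. This function is odd and non-decreasing in the signs. It therefore has non-negative mean under every mixture and mean zero under $U_n$. By \eqref{eq:lr},
\begin{equation}\label{eq:sign}
2D_n\ge-P_n(\Phi)=-q\,\bbE[\Phi Y]-\frac v2\,\bbE[\Phi\Sigma]+O(n^{-2}).
\end{equation}
Let $u,d,u'$ be the three successive pieces into which a double cell is cut by its points, in units of the cell length. Under $U_n$, direct integration gives the following conditional means.
\[
\begin{array}{c|cc}
 &\epsilon_j=1&\epsilon_j=-1\\ \hline
u\ \text{ or }\ u'&5/12&1/4\\
u^2+d^2+u'^2&13/24&11/24
\end{array}
\]
A given cell is double with probability $p_n\to1/(2e)$.

\emph{Lower bound in (i).} Let $\sD$ consist of the last cell if it is double, and be empty otherwise. The table gives $\bbE[\Phi Y]=p_n/(12n)$. Also $|\bbE[\Phi\Sigma]|\le(\operatorname{Var}\Sigma)^{1/2}=O(n^{-3/2})$. The bound follows from \eqref{eq:sign}.

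\emph{Lower bound in (ii).} Let $\sD$ consist of all double cells other than the last occupied cell. Given the counts, $Y$ is independent of $\Phi$, so $\bbE[\Phi Y]=0$. Each spacing involves the points of at most two cells. Hence
\[
n^2\,\bbE\big[\Sigma\mid\text{counts},(\epsilon_j)_{j\in\sD}\big]=a_0+\sum_ja_j\epsilon_j+\sum_{j<k}a_{jk}\epsilon_j\epsilon_k ,
\]
with coefficients depending on the counts. The part of $n^2\Sigma$ that involves cell $j$ is $(w+u)^2+d^2+(u'+w')^2$. Here $w,w'\ge0$ are independent of the positions in cell $j$, given the counts. The coefficient $a_j$ is half the difference between the means of this expression for $\epsilon_j=1$ and $\epsilon_j=-1$. By the table, $a_j\ge1/24$.

Since $\Phi$ is odd, it is orthogonal to the constant and quadratic terms. Since it is non-decreasing, $\bbE[\Phi\epsilon_j\mid\text{counts}]\ge0$. Khintchine's inequality and $|\sD|\le n$ now give, for some $c>0$,
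\[
n^2\,\bbE[\Phi\Sigma]\ge\frac1{24}\bbE\Big|\sum_{j\in\sD}\epsilon_j\Big|\ge c\,\bbE|\sD|^{1/2}\ge c\,\frac{np_n-1}{\sqrt n}.
\]
As $v<0$, the bound follows from \eqref{eq:sign}.
\end{proof}

\subsection{Exact Representations up to a Prescribed Level}
Proposition~\ref{prop:rigid}(ii) uses infinitely many values of $n$. This cannot be weakened, since the integer $r$ of Theorem~\ref{thm:main}(i) takes every value.

\begin{theorem}\label{thm:example}
For every $T>0$ and every integer $r\ge1$, there is an inter-arrival density, positive and $C^\infty$ on $[0,T]$, for which $D_n=0$ if and only if $n\le r$. It can be chosen arbitrarily close to an exponential density, uniformly on $[0,T]$.
\end{theorem}

\begin{proof}
We represent the Janossy densities as moments of a slightly signed measure on on--off paths, and show that its negative part is visible to $r+1$ points but not to $r$.

\emph{The density.} Take $T=1$ and $\ell=1/(r+2)$. For $r\ge2$, fix a smooth, non-negative, non-increasing function $\beta_0$ that vanishes on $[\ell,1]$ and satisfies $\beta_0\ge1$ and $-\beta_0'\ge1$ on $[0,\ell/2]$. For $r=1$, take $\beta_0=0$. For small $\delta>0$ put
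\[
\varepsilon=\delta^{r+1/2},\qquad\beta=\delta\beta_0-\varepsilon ,
\]
and let $f$ solve $f+f*(1+\beta)=1$ on $[0,1]$. Then $f$ is smooth, $f(0)=1$, and $f\to e^{-x}$ uniformly as $\delta\to0$. For small $\delta$ it is positive with integral less than one, and we extend it to a probability density. It satisfies \eqref{eq:beta} with $\lambda=1$. We also take $\delta$ so small that $\delta\le1$, $|\beta(0)|\le1$ and $|\beta'|\le1/2$.

\emph{A signed representation.} A \emph{path} is on at time zero and switches between on and off at times $0<s_1<\dots<s_j<1$. Let $Z$ be its on-set and $|Z|$ the length of that set. Densities of paths refer to Lebesgue measure on the switching times, with unit mass for $j=0$. Define a finite signed measure $M$ whose density is the product of
\begin{itemize}
\item the factor $e^{-(1+\beta(0))|Z|}$;
\item a factor $-\beta'(x)\geq0$ for each completed off-period of length $x$;
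\item a factor $\beta(y)$ if the path ends with an off-period of length $y$.
\end{itemize}
Let $p(t)$ be the total weight, defined in the same way, of the paths on $[0,t]$ that end on. Splitting at the last off-period gives $p'=-(1+\beta(0))p-\beta'*p$ and $p(0)=1$. This is the derivative of the equation for $f$, so $p=f$. The total weight of all paths on $[0,t]$ is then $f+f*\beta=\bar F$. Weights multiply when a path is cut at an on-time. Hence, for $0\le t_1\le\dots\le t_n\le1$,
\begin{equation}\label{eq:signed}
M(t_1,\dots,t_n\in Z)=f(t_1)f(t_2-t_1)\cdots f(t_n-t_{n-1})\bar F(1-t_n).
\end{equation}
The right side is the continuous density of $J_n^1$.

Split the last factor as $\delta\beta_0(y)-\varepsilon$. This writes $M=M_0-\varepsilon M_1$ with $M_0,M_1\ge0$, where $M_1$ is carried by the paths that end off and has last factor $1$.

\emph{Failure at $n=r+1$.} Put $t_i=i\ell$ for $0\le i\le n$. Under $M_0$ all off-periods are shorter than $\ell$. A path that is off at $t_1,\dots,t_n$ then has at least $n$ off-periods, each contributing a factor $O(\delta)$. Under $M_1$, the paths with a single switch, made before $t_1$, have mass at least $\ell e^{-2}$. Thus for small $\delta$,
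\begin{equation}\label{eq:neg}
M(t_1,\dots,t_n\notin Z)\le O(\delta^{r+1})-\ell e^{-2}\delta^{r+1/2}<0 .
\end{equation}
Suppose that $J_n^1\in\sK_n^1$. Evaluate $J_n^1$ on products of the intervals $[t_i,t_i+\eta]$, divide by $\eta^n$, and let $\eta\downarrow0$. The cone of mixtures on a finite set is closed. So there is a finite measure $\rho$ on probability vectors $(X_0,\dots,X_n)$ with
\[
M(t_{i_1},\dots,t_{i_n}\in Z)=\int X_{i_1}\cdots X_{i_n}\,d\rho
\]
for all indices, repetitions included. Recall that $t_0=0$ always lies in $Z$. If $n\ge3$, then
\[
\int X_i^{n-2}(X_0-X_i)^2\,d\rho=(1-2+1)\,M(t_i\in Z)=0 .
\]
So $X_i\in\{0,X_0\}$ almost everywhere. Inclusion--exclusion now gives
\[
M(t_1,\dots,t_n\notin Z)=\int\prod_{i=1}^n(X_0-X_i)\,d\rho\ge0,
\]
contradicting \eqref{eq:neg}. If $n=2$, then $\beta_0=0$ and $\int(X_0-X_1)^2d\rho=M(t_1\notin Z)=-\varepsilon M_1(t_1\notin Z)<0$, again a contradiction. By Proposition~\ref{prop:rigid}(i), $D_n>0$ for every $n>r$.

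\emph{Success at $n\le r$.} Since $D_1=0$ always, assume $r\ge2$. Fix an integer $K\ge4r/\ell$. Choose independent cut points $u_1,\dots,u_K$, with $u_i$ uniform on $((i-1)/K,i/K)$. They divide the off-set of a path with $j$ switches into at most $j+K$ pieces, each of length at most $2/K$. For a set $I$ of pieces, let $Z_I$ be the path that is off exactly on those pieces. Replace the unit mass at $Z$ by
\begin{equation}\label{eq:mobius}
\sum_{|B|\le r}\ \sum_{I\subset B}(-1)^{|B\setminus I|}\,[\text{unit mass at }Z_I],
\end{equation}
where $B$ runs over sets of pieces. Integrate over the cut points and against $M_1(dZ)$, and call the result $M_1'$.

For $n\le r$ and any $t_1,\dots,t_n$, the function $I\mapsto\one\{t_1,\dots,t_n\in Z_I\}$ depends on at most $r$ pieces. Its M\"obius transform therefore vanishes on sets $B$ with $|B|>r$. By M\"obius inversion, \eqref{eq:mobius} gives the event $\{t_1,\dots,t_n\text{ are on}\}$ the mass $\one\{t_1,\dots,t_n\in Z\}$. So $M'=M_0-\varepsilon M_1'$ satisfies \eqref{eq:signed} for $n\le r$, the integrals being absolutely convergent by the bound below.

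Each $Z_I$ in \eqref{eq:mobius} has at most $r$ off-periods, of total length at most $\ell/2$. On such paths $M_0$ has density at least $e^{-2}\delta^r$. To bound the density of $M_1'$, fix an odd $j$. The vector $(s_1,\dots,s_j,u_1,\dots,u_K)$ has density at most $K^K2^{-(j-1)/2}$ on $[0,1]^{j+K}$, and so does each of its coordinate projections. The switching times of $Z_I$ are an ordered selection of at most $2r$ of its coordinates, and there are at most $(j+K+1)^{2r}$ such selections. The sum \eqref{eq:mobius} has at most $2^r(j+K+1)^r$ terms. Thus $M_1'$ has a density bounded in absolute value by
\[
C=2^rK^K\sum_{j\ge1}(j+K+1)^{3r}\,2^{-(j-1)/2}<\infty ,
\]
which does not depend on $\delta$. For small $\delta$ we have $C\varepsilon\le e^{-2}\delta^r$, so $M'\ge0$. Therefore
\[
J_n^1=\int\big(\one_Z(t)\,dt\big)^{\otimes n}M'(dZ)\in\sK_n^1\qquad\text{for }n\le r.\qedhere
\]
\end{proof}

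\section{An Application to Workload Approximation}\label{sec:workload}
Consider a single server queue that starts empty and works at unit rate. Its $n$ customers bring i.i.d., strictly positive service times, independent of the arrivals, whose law may depend on $n$. We compare two arrival models with the same service law. The first is the renewal process conditioned on $\sA_n$. The second is the $\Delta_{(i)}/G/1$ model in a random environment: a distribution $\nu$ on $[0,T]$ is drawn at random, and the customers sample their arrival times independently from $\nu$.

\begin{proposition}
The smallest total variation distance between the laws of the two workload paths on $[0,T]$, over all choices of the random environment, equals $D_n$.
\end{proposition}

\begin{proof}
Let $Q$ be the law of the epochs in the second model. In both models the path is the same function of the epochs and the independent service times. So the distance is at most $\dtv(P_n,Q)$.

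Both laws are symmetric, and $P_n$ is carried by configurations of distinct, positive epochs. Hence $\dtv(P_n,Q)=P_n(B)-Q(B)$ for some symmetric set $B$ of such configurations. The epochs lie in $B$ exactly when the path has $n$ jumps in $(0,T]$ and their times lie in $B$. This gives the reverse inequality. Now minimize over $Q$.
\end{proof}

So when $\tau\ge T$, the conditioned $GI/GI/1$ queue is exactly a $\Delta_{(i)}/G/1$ queue in a random environment, for every $n$. When $\tau<T$, no environment can beat the lower bounds of Theorems~\ref{thm:main} and~\ref{thm:smooth}.

\subsection{Comparison with the Brownian bridge approximation}
Take $T=1$ and let $W^0$ be a standard Brownian bridge. Under the hypotheses of Theorem~\ref{thm:smooth}, \eqref{eq:unif} and Donsker's theorem give $\sqrt n\,(A(t)/n-t)\Rightarrow W^0(t)$ as processes, conditionally on $\sA_n$. This is the limit stated in \cite{HJW17}, and for these densities \eqref{eq:unif} strengthens it to equivalence with the uniform $\Delta_{(i)}$ model in total variation. The three regimes of Theorem~\ref{thm:smooth} share this diffusion limit. Yet a random environment gains at most a constant factor in the first, gains a factor of order $\sqrt n$ in the second when $q>0$, and leaves an error that is at most exponentially small in the third.

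The standard bridge is not the limit for every $F$. For gamma inter-arrival times with shape $\alpha$ and unit scale, the vector $(\xi_i/S_n)_{i\le n}$ is independent of $\sA_n$. Given $\sA_n$, the density of $S_n$ is proportional to $s^{n\alpha-1}e^{-s}\bar F(1-s)$, so $1-S_n$ is of order $1/n$. Donsker's theorem and inversion then give the limit $\alpha^{-1/2}W^0$.

This limit varies continuously with $\alpha$, but the distance to conditionally i.i.d.\ arrivals does not. For $\alpha\le1$, the function $(1+\theta)^\alpha-1$ is an unbounded Laplace exponent, so $F$ is a Kingman law and $D_n=0$ for all $n$. For every $\alpha>1$, Theorem~\ref{thm:main}(iii) gives $D_n\to1$. In that case a single observed workload path distinguishes the queue from every $\Delta_{(i)}/G/1$ queue in a random environment, with error probability tending to zero.

\end{document}
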